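# A One Step Implementation of the Primal Affine Scaling Method with Any Prescribed Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saigal gave a step size rule under which the primal affine scaling method converges quadratically in three steps. For every $p\ge 1$ we give a rule under which, asymptotically and in exact arithmetic, it converges with Q-order at least $p$ in one step. The search direction is unchanged, each iteration uses one matrix factorization, and the rule applies to degenerate as well as non-degenerate linear programs that have an interior point and an optimal solution. The iterates converge to a point in the relative interior of the optimal primal face, and a corrected dual estimate converges to the analytic center of the optimal dual face. An example shows that a correction is needed: on it, if the step sizes are computed by arithmetic and square roots, the usual dual estimates fail to converge whenever the objective gap converges Q-superlinearly.

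**Key words:** Linear programming, affine scaling methods, order of convergence, degeneracy.

**Abbreviated title:** Affine scaling of arbitrary order

## 1 Introduction

We study how fast the primal affine scaling method of Dikin [1] can be made to converge on the linear program

$$\begin{aligned}\text{minimize}\quad &c^Tx\\ &Ax=b\\ &x\ge 0,\end{aligned}$$

where $A$ is $m\times n$. The following assumptions hold throughout.

**Assumption 1** *There is a feasible point $x>0$.*

**Assumption 2** *The rows of $A$ are linearly independent.*

**Assumption 3** *$c^Tx$ takes more than one value on the feasible set.*

**Assumption 4** *An optimal solution exists.*

Tsuchiya and Muramatsu [16] proved that if each iteration moves a fixed fraction, at most $\frac23$, of the way to the boundary, then the iterates converge to the relative interior of the optimal primal face and the dual estimates to the analytic center of the optimal dual face. With larger fractions the dual estimates can fail to converge (Hall and Vanderbei [3]), and with the fraction $0.999$ the primal limit can fail to be optimal (Mascarenhas [5]).

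Tsuchiya and Monteiro [15] obtained two step convergence of order $1.3$ by alternating long predictor steps with corrector steps that imitate Newton's method. Saigal [10, Theorem 24] used two correctors per predictor and obtained three step quadratic convergence, which corresponds to order $2^{1/3}$ per iteration. He compared this with a hypothetical two step quadratic method. His rate is the best we know of for a step size rule along Dikin's direction. With a different direction, the power variant [12] reaches three step orders approaching $4$. Other accelerations use an auxiliary primal sequence or a momentum term [4, 8]. Primal-dual methods can attain high orders with one factorization per iteration, using a number of solves that grows with the order [18].

In this paper we keep Dikin's direction and obtain any prescribed order $p$ at every sufficiently late iteration, with a number of solves that does not depend on $p$. Eventually the fraction of the step to the boundary is simply

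$$\alpha_k=1-\big(\min_j x^k_j\big)^p ,$$

and no corrector steps are taken. The main result, Theorem 11, shows that the objective gap $g_k$ then satisfies

$$g_{k+1}\asymp g_k^{\,p}\,g_{k+1-\ell}$$

for some integer $1\le \ell\le n$. In particular $g_{k+1}=o(g_k^p)$. A different choice of the fraction gives $g_{k+1}\le\omega(g_k)$ for large $k$, where $\omega$ is any prescribed positive nondecreasing function.

The rules of [10, 15] keep the iterates centered, while ours keeps them very close to the boundary. A variable that blocks a step becomes so small that it hardly moves until the gap has come down to its size. That the direction near a face is almost parallel to the face is a theme of Megiddo and Shub [6]. To guarantee an optimal limit, we accept long steps only after projecting a dual vector onto a guessed optimal face, an idea from finite termination procedures (Ye [19]).

One conclusion differs from that of [10]. The sequence we prove convergent to the dual analytic center is a corrected estimate, computed from the same factorization. The usual estimate also converges when the dual optimum is unique, and Theorem 13 explains why it must be replaced in general.

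Section 2 describes the method and its basic properties, and Section 3 analyzes steps that end very near the boundary. Section 4 states the accelerated method. Section 5 contains the preliminary results on it, and Section 6 the main theorem. Section 7 shows that a second factorization makes the dual convergence R-quadratic when $p\ge2$. Section 8 gives the example, and Section 9 compares efficiencies.

## 2 The Affine Scaling Method

Norms are Euclidean, $e$ is a vector of ones, and $X_k=\operatorname{diag}(x^k)$. Let $\mathcal R$ be the range of $A^T$. We call any vector $s=c-A^Ty$ a *slack*, whatever its signs. By Assumption 2, $y$ is an affine function of $s$. For every slack $s$ and all feasible $x,x'$,

$$s^T(x-x')=c^T(x-x'). \tag{1}$$

For a positive diagonal matrix $W$, put

$$\Pi(W)=A^T(AW^2A^T)^{-1}AW^2,\qquad \Pi_k=\Pi(X_k).$$

Thus $\Pi(W)r$ minimizes $\|W(t-r)\|$ over $t\in\mathcal R$.

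Starting from a feasible $x^1>0$, the method computes

$$s^k=c-A^Ty^k=c-\Pi_kc,\qquad d^k=X_ks^k,\qquad \phi_k=\max_j d^k_j, \tag{2}$$

selects $0<\alpha_k<1$, and sets

$$x^{k+1}=x^k-\frac{\alpha_k}{\phi_k}X_k^2s^k. \tag{3}$$

We have $AX_k^2s^k=0$, and hence $c^TX_k^2s^k=\|d^k\|^2$. Assumption 3 gives $c\notin\mathcal R$, so $d^k\ne0$. If $d^k\le0$, then $-X_k^2s^k$ is a feasible ray of descent, contrary to Assumption 4. So $\phi_k>0$, and the method generates an infinite sequence of interior points with strictly decreasing objective values.

We use two published results.

**Theorem 1** (Dikin [2], Stewart [13]; see also [17]) *If $H$ has full row rank, the matrices $(HW^2H^T)^{-1}HW^2$ are uniformly bounded over all positive diagonal $W$. In particular, $\chi=\sup_W\|\Pi(W)\|$ is finite.*

**Theorem 2** (Tsuchiya and Muramatsu [16]; see also [7, 11]) *Under Assumptions 1–4, let $\alpha_k=\frac23$ for all $k$. Then $x^k$ converges to a relative interior point $x^*$ of the optimal primal face, and $(y^k,s^k)$ converges to the analytic center $(y^*,s^*)$ of the optimal dual face. These limits are strictly complementary: $x^*+s^*>0$.*

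The notation $O(\cdot)$ refers to $k\to\infty$, with constants that may depend on the problem and on the sequence. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

For an index set $B$, let $\mathcal R_B=\{t_B:t\in\mathcal R\}$. The map $t\mapsto t_B$ from $\mathcal R$ onto $\mathcal R_B$ has a linear right inverse. Hence there is a $\kappa$ such that

$$\text{each }u\in\mathcal R_B\text{ equals }t_B\text{ for some }t\in\mathcal R\text{ with }\|t\|\le\kappa\|u\|. \tag{4}$$

The next proposition is known in substance [7, 11, 14]. We prove it to show that the step sizes need not be bounded away from $1$.

**Proposition 3** *Let $\frac12\le\alpha_k<1$ for all $k$. Then $x^k$ converges to a point $x^*$. Define*

$$N=\{j:x^*_j=0\},\qquad B=\{j:x_j^*>0\},\qquad g_k=c^Tx^k-c^Tx^*>0 .$$

1. *There is a slack $\bar s$ with $\bar s_B=0$. Hence $s_B\in\mathcal R_B$ for every slack $s$.*
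2. *$\|x^k-x^*\|\asymp\|x^k_N\|\asymp\phi_k\asymp g_k$. In particular $N\neq\emptyset$.*
3. *There is a $C$ such that $\|(r-\Pi_kr)_B\|\le Cg_k^2\|r\|$ for all $k$ and all $r$ with $r_B\in\mathcal R_B$. In particular $s^k_B=O(g_k^2)$.*
4. *$g_{k+1}\le\rho g_k$ for all large $k$, where $\rho=1-\frac1{4n}$.*

**Proof:** Let $H$ be $A$ with the row $c^T$ appended. It has full row rank. The vector $u=X_k^2s^k$ lies in the range of $X_k^2H^T$, so

$$u=X_k^2H^T(HX_k^2H^T)^{-1}Hu .$$

Since $Hu=(0,c^Tu)$, Theorem 1 gives $\|u\|=O(c^Tu)$. Thus $\|x^{k+1}-x^k\|=O(c^Tx^k-c^Tx^{k+1})$. The objective is bounded below, so summation shows that $x^k$ converges and $\|x^k-x^*\|=O(g_k)$. Also,

$$g_k\ge g_k-g_{k+1}=\alpha_k\frac{\|d^k\|^2}{\phi_k}\ge\frac{\|d^k\|}2\ge\frac{\phi_k}2. \tag{5}$$

Hence $d^k\to0$ and $s_B^k\to0$. By Theorem 1 the sequence $s^k$ is bounded, and any cluster point serves as $\bar s$ in Part 1. By (1), $g_k=\bar s_N^Tx_N^k=O(\|x_N^k\|)$. This proves all of Part 2 except $g_k=O(\phi_k)$.

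For Part 3, put $q=r-\Pi_kr$. Then $q_B\in\mathcal R_B$ and $\|q\|\le(1+\chi)\|r\|$. Take $t$ as in (4) with $t_B=q_B$. Since $t^TX_k^2q=0$,

$$\sum_{j\in B}(x_j^kq_j)^2=-\sum_{j\in N}(x^k_j)^2t_jq_j\le\kappa(1+\chi)\|x_N^k\|^2\|q_B\|\,\|r\| .$$

The components of $x_B^k$ are bounded away from zero, and Part 3 follows. The choice $r=c$ gives the bound on $s_B^k$.

Finally, (1) and Part 3 give

$$g_k=(s^k)^T(x^k-x^*)=e^Td_N^k+O(g_k^3)\le n\phi_k+O(g_k^3).$$

So $\phi_k\ge g_k/(2n)$ for large $k$. This completes Part 2, and with (5) it proves Part 4. ∎

## 3 The Affine Scaling Step near the Boundary

Let $j_k$ be a *blocking index* of iteration $k$, that is, one with $d^k_{j_k}=\phi_k$. Ties are broken arbitrarily. Define

$$\beta_k=1-\alpha_k,\qquad \mu_k=\min_jx^k_j,\qquad \tau_k=x^{k+1}_{j_k}=\beta_kx^k_{j_k}.$$

In this section we assume only that

$$\tfrac12\le\alpha_k<1\ \text{ for all }k,\qquad \beta_k\le\mu_k\ \text{ for all large }k. \tag{6}$$

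The limit $x^*$ is not assumed to be optimal.

By Proposition 3, $d_B^k=o(\phi_k)$, so $j_k\in N$ for large $k$. Since $s^k$ is bounded, the same proposition gives $M\ge1$ and $k_0$ such that, for $k\ge k_0$,

$$x_j^k\le Mg_k\quad(j\in N),\qquad\quad |x_j^{k+1}-x_j^k|\le M\frac{(x_j^k)^2}{g_k}\quad(\text{all }j). \tag{7}$$

Put $\varepsilon=(1-\rho)/(8M)$. We increase $k_0$ so that, for $k\ge k_0$, also

$$j_k\in N,\qquad \beta_k\le\mu_k,\qquad g_{k+1}\le\rho g_k,\qquad g_k\le\frac{\varepsilon}{2M^2}.$$

The blocking variable loses at least half of its value, so (7) implies

$$\frac{g_k}{2M}\le x^k_{j_k}\le Mg_k\qquad(k\ge k_0). \tag{8}$$

We first show that successive blocking variables are sent to widely separated levels.

**Lemma 4** *For $k\ge k_0$,*

$$\frac{\beta_kg_k}{2M}\le\mu_{k+1}\le\tau_k\le M\beta_kg_k\qquad\text{and}\qquad\tau_{k+1}\le\frac{\varepsilon}{2M}\,\tau_k .$$

**Proof:** By (3), $x_j^{k+1}\ge\beta_kx_j^k$ for every $j$. If $x_j^k\ge g_k/(2M)$, this is at least $\beta_kg_k/(2M)$. Otherwise (7) gives

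$$x_j^{k+1}\ge\frac{x_j^k}2\ge\frac{\beta_k}2\ge\frac{\beta_kg_k}{2M}.$$

This proves the first inequality. The second holds by definition, and the third follows from (8). Finally,

$$\tau_{k+1}\le Mg_{k+1}\beta_{k+1}\le Mg_{k+1}\mu_{k+1}\le\frac{\varepsilon}{2M}\tau_k. \qquad ∎$$

Next we show that a variable which is small compared with the gap stays nearly fixed.

**Lemma 5** *Let $k_0\le i\le k$ and $x_j^i\le\varepsilon g_k$. Then $x_j^{k+1}\ge\frac12x_j^i$, and $j$ is none of $j_i,\dots,j_k$.*

**Proof:** Put $\xi=x_j^i$. We show by induction that $|x_j^l-\xi|\le\xi/2$ for $i\le l\le k+1$. This is clear for $l=i$. If it holds for the indices $i,\dots,l-1$, then by (7),

$$|x_j^l-\xi|\le\sum_{l'=i}^{l-1}\frac{4M\xi^2}{g_{l'}}\le\frac{4M\xi^2}{g_k}\sum_{l'=i}^{k}\rho^{k-l'}\le\frac{4M\varepsilon}{1-\rho}\,\xi=\frac\xi2 .$$

This proves the first claim. For $i\le l\le k$ we obtain $x_j^l\le2\varepsilon g_k<g_l/(2M)$, so $j\ne j_l$ by (8). ∎

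The following theorem is the source of the acceleration. It says that the gap gains the whole factor $1-\alpha_k$, after a delay that is eventually constant.

**Theorem 6** *Under (6) there is an integer $\ell$ with $1\le\ell\le|N|$ such that*

$$g_{k+\ell}\asymp(1-\alpha_k)\,g_k\asymp\mu_{k+1}.$$

**Proof:** For $k\ge k_0$, let

$$I_k=\{i:\ k_0\le i<k,\ \tau_i\le\varepsilon g_k\},\qquad \nu_k=|I_k| .$$

The $\tau_i$ decrease by Lemma 4, so $I_k=\{k-\nu_k,\dots,k-1\}$.

For each $i\in I_k$, apply Lemma 5 to the variable $j_i$, starting at the iterate $i+1$, where its value is $\tau_i$. We find that $j_i$ differs from $j_{i+1},\dots,j_k$, and that

$$x^{k+1}_{j_i}\ge\tau_i/2. \tag{9}$$

Thus $j_{k-\nu_k},\dots,j_k$ are distinct members of $N$, and $\nu_k\le|N|-1$.

Inequality (9) also holds for $i=k$. So it holds for $i=k-\nu_k$ whether or not $I_k$ is empty, and (7) gives

$$g_{k+1}\ge\frac{\tau_{k-\nu_k}}{2M}. \tag{10}$$

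For each $i$ with $k-\nu_k<i\le k$, Lemma 4 and (10) yield

$$\tau_i\le\frac{\varepsilon}{2M}\tau_{k-\nu_k}\le\varepsilon g_{k+1}.$$

These $\nu_k$ indices therefore belong to $I_{k+1}$, so $\nu_{k+1}\ge\nu_k$.

The integers $\nu_k$ are nondecreasing and bounded, so they are eventually equal to a constant $\ell-1$, with $1\le\ell\le|N|$. For large $k$, the index $k+1-\ell$ is at least $k_0$ and does not belong to $I_{k+1}$. Together with (10), this gives

$$\frac{\tau_{k+1-\ell}}{2M}\le g_{k+1}<\frac{\tau_{k+1-\ell}}{\varepsilon}.$$

Hence $g_{k+\ell}\asymp\tau_k$, and Lemma 4 completes the proof. ∎

## 4 Accelerated Primal Affine Scaling Method

Fix a function $\psi$ with $0<\psi(t)\le t$ on $(0,\frac12]$. The main example is $\psi(t)=t^p$. For an index set $J$, let $E_J$ be the diagonal matrix that keeps the components in $J$ and sets the others to zero. Besides $x^k$, the method carries a trial slack $z^k$.

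**Step 0** Take a feasible $x^1>0$. Set $z^1=c$ and $k=1$.

**Step 1** Direction: Compute $s^k$ and $\phi_k$ from (2).

**Step 2** Estimated Partition:

$$N_k=\{j:(x_j^k)^2\le\phi_k\},\qquad B_k=\{1,\dots,n\}\setminus N_k .$$

**Step 3** Corrected Dual Estimate:

$$\hat s^k=c-A^T\hat y^k=z^k-\Pi_kE_{B_k}z^k .$$

**Step 4** Test: Call the iteration *long* if

$$N_k\ne\emptyset,\qquad \hat s^k_{N_k}>0,\qquad \prod_{j\in N_k}\hat s_j^k\ge\frac1k .$$

If it is not long, set $\alpha_k=\frac23$ and $z^{k+1}=s^k$, and go to Step 7.

**Step 5** Long Step Size:

$$\alpha_k=1-\psi\big(\min\{\tfrac12,\mu_k\}\big),\qquad\mu_k=\min_jx_j^k .$$

**Step 6** Dual Centering: Let $w_j=1/\hat s_j^k$ for $j\in N_k$ and $w_j=0$ for $j\in B_k$. Compute

$$h=E_{N_k}\Pi_k^Tw,\qquad t=\Pi_kh,\qquad a=(t_j/\hat s_j^k)_{j\in N_k}.$$

If $h=0$, set $z^{k+1}=\hat s^k$. Otherwise set

$$z^{k+1}=\hat s^k+\sigma t,\qquad \sigma=\Big(1+\|h\|^2+2n\frac{\|a\|^2}{\|h\|^2}\Big)^{-1}.$$

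**Step 7** Update: Compute $x^{k+1}$ from (3), increase $k$ by one, and return to Step 1.

The sequence $x^k$ is an ordinary affine scaling sequence, since $z^k$ and $\hat s^k$ affect it only through $\alpha_k$. All step sizes lie in $[\frac12,1)$, so Proposition 3 applies, and we use its notation from now on. Part 2 of that proposition shows that $N_k=N$ for large $k$.

All the vectors $z^k$ and $\hat s^k$ are slacks, because $\Pi_k$ maps into $\mathcal R$. The only matrix factored is $AX_k^2A^T$. Steps 2–6 add at most three solves with that factorization. Their cost is $O(mn)$ operations and one evaluation of $\psi$.

## 5 Preliminary Results

We show in this section that all late iterations are long and that the limit is optimal. Define

$$T=\{t\in\mathcal R:t_B=0\},\qquad F(s)=\sum_{j\in N}\log s_j\quad(s_N>0).$$

By (4),

$$\operatorname{dist}(t,T)\le\kappa\|t_B\|\qquad(t\in\mathcal R). \tag{11}$$

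The first lemma contains all that we use about Step 6.

**Lemma 7** *The following hold along the long iterations with $k$ large.*

1. *$z_B^{k+1}-\hat s_B^k=O(g_k)$.*
2. *$z_N^{k+1}\ge\frac12\hat s_N^k$, and $\gamma_k:=F(z^{k+1})-F(\hat s^k)\ge0$.*
3. *If $\hat s_N^k$ stays in a compact subset of the open positive orthant and $\gamma_k\to0$, then $\sum_{j\in N}t'_j/\hat s_j^k\to0$ for every $t'\in T$.*

**Proof:** Parts 1 and 2 are trivial if $h=0$, so let $h\ne0$. Since $h_B=0$, Proposition 3(3) gives $\|t_B\|\le Cg_k^2\|h\|$. Also $\sigma\|h\|\le\|h\|/(1+\|h\|^2)\le\frac12$. This proves Part 1.

Next, $e^Ta=w^T\Pi_kh=\|h\|^2$, so $\|h\|^2\le\sqrt n\,\|a\|$. From $\sigma\le\|h\|^2/(2n\|a\|^2)$ we obtain

$$\sigma\|a\|\le\tfrac12,\qquad \sigma\|a\|^2\le\tfrac12\|h\|^2 .$$

For $j\in N$ we have $z_j^{k+1}=\hat s_j^k(1+\sigma a_j)\ge\frac12\hat s_j^k$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,

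$$\gamma_k\ge\sigma\|h\|^2-\sigma^2\|a\|^2\ge\tfrac12\sigma\|h\|^2 .$$

This proves Part 2.

In Part 3 the vectors $w$ are bounded. As $\|h\|\le\chi\|w\|$ and $\|a\|\le\chi\|w\|\,\|h\|$, the numbers $\sigma$ are bounded away from zero. Hence $h\to0$. For $t'\in T$ we have $\Pi_kE_Nt'=t'$, and so $w^Tt'=h^Tt'\to0$. ∎

The second lemma concerns Step 3.

**Lemma 8** *Along the whole sequence, $\hat s_B^k=O(g_k^2)$ and $\hat s^{k+1}-z^{k+1}=O(g_k)$.*

**Proof:** By Proposition 3(1), $z_B^k\in\mathcal R_B$. Applying Proposition 3(3) to $r=E_Bz^k$ gives, for large $k$,

$$\|\hat s_B^k\|\le Cg_k^2\|z_B^k\|. \tag{12}$$

If iteration $k$ is long, we combine (12) with Lemma 7(1). If it is not, we use $z_B^{k+1}=s_B^k=O(g_k^2)$. In either case, for a constant $C'$ and large $k$,

$$\|z_B^{k+1}\|\le C'g_k\,(1+\|z_B^k\|).$$

Eventually $C'g_k\le\frac12$, so $z_B^k$ is bounded, and hence $z_B^{k+1}=O(g_k)$. The claims follow from (12) and from $\|\hat s^{k+1}-z^{k+1}\|\le\chi\|z_B^{k+1}\|$. ∎

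**Proposition 9** *The vectors $\hat s^k$ are bounded along the long iterations. There is a $C_1$ such that, if $k$ is large and iteration $k$ is long, then iteration $k+1$ is long and*

$$F(\hat s^{k+1})\ge F(\hat s^k)+\gamma_k-C_1kg_k. \tag{13}$$

**Proof:** By (1) and Lemma 8,

$$(\hat s_N^k)^Tx_N^1=g_1-(\hat s^k_B)^T(x_B^1-x_B^*)=O(1).$$

At late long iterations $\hat s_N^k>0$, and $x_N^1$ is a fixed positive vector. This proves boundedness.

The product test in Step 4 now gives $1/\hat s_j^k=O(k)$ for $j\in N$, along the long iterations. By Lemma 7(2), $1/z_j^{k+1}=O(k)$ as well. So Lemma 8 yields

$$\hat s_j^{k+1}=z_j^{k+1}\big(1+O(kg_k)\big)\qquad(j\in N).$$

By Proposition 3(4), $g_k$ decays at least geometrically. Thus, for large $k$, we have $\hat s_N^{k+1}>0$ and (13) holds. For the same reason $C_1kg_k\le\log(1+1/k)$ for large $k$. Then

$$F(\hat s^{k+1})\ge-\log k-\log(1+1/k)=-\log(k+1),$$

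so iteration $k+1$ passes the test. ∎

**Theorem 10** *All sufficiently late iterations are long. The point $x^*$ is in the relative interior of the optimal primal face, and $(\hat y^k,\hat s^k)$ converges to the analytic center of the optimal dual face.*

**Proof:** Suppose that only finitely many iterations are long. Then Theorem 2 applies to a tail of the sequence, and $z^{k+1}=s^k\to s^*$ with $s_N^*>0$. By Lemma 8, $\hat s^k\to s^*$. The test in Step 4 is then passed for all large $k$, a contradiction. So infinitely many iterations are long, and by Proposition 9 all late ones are.

Since $\sum kg_k<\infty$ and $F(\hat s^k)$ is bounded above, (13) shows that $F(\hat s^k)$ is bounded below and that $\sum\gamma_k<\infty$. Hence $\hat s_N^k$ eventually stays in a compact subset of the open positive orthant. Let $s^\circ$ be a cluster point of the bounded sequence $\hat s^k$. It is a slack, and by Lemmas 7(3) and 8,

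$$s_B^\circ=0,\qquad s_N^\circ>0,\qquad\sum_{j\in N}t_j/s_j^\circ=0\quad\text{for all }t\in T. \tag{14}$$

By (1), every feasible $x$ satisfies $c^Tx-c^Tx^*=(s_N^\circ)^Tx_N\ge0$. So the optimal primal face consists of the feasible points with $x_N=0$. As $x_B^*>0$, the point $x^*$ is in its relative interior.

By complementary slackness, the optimal dual face consists of the slacks with $s_B=0$ and $s_N\ge0$. Condition (14) says that $s^\circ$ maximizes the strictly concave function $F$ on this face. Thus every cluster point of $\hat s^k$ is the analytic center. ∎

## 6 Rate of Convergence of the Accelerated Method

Theorems 6 and 10 combine to give the main theorem.

**Theorem 11** *Let Assumptions 1–4 hold, and start the accelerated method at any interior feasible point. Let $g_k$ be the difference between $c^Tx^k$ and the optimal value.*

1. *$x^k$ converges to a point $x^*$ in the relative interior of the optimal primal face.*

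2. *$(\hat y^k,\hat s^k)$ converges to the analytic center $(y^*,s^*)$ of the optimal dual face, and its distance from that face is $O(g_k^2)$. If the dual optimum is unique, then also $(y^k,s^k)=(y^*,s^*)+O(g_k^2)$.*

3. *Let $\psi(t)=t^p$ with $p\ge1$. Then there is an integer $1\le\ell\le n$ such that*

$$g_{k+1}\asymp g_k^{\,p}\,g_{k+1-\ell}.$$

*In particular,*

$$\lim_{k\to\infty}\frac{c^Tx^{k+1}-c^Tx^*}{(c^Tx^k-c^Tx^*)^p}=\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^p}=0 .$$

4. *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $\psi(t)=t\min\{1,\omega(t^2)\}$. Then, for all large $k$,*

$$g_{k+1}\le\omega(g_k)\qquad\text{and}\qquad\|x^{k+1}-x^*\|\le\omega(\|x^k-x^*\|).$$

**Proof:** Theorem 10 gives Part 1 and the convergence in Part 2. It also shows that $g_k$ is the quantity defined in Proposition 3.

By (11) and Lemma 8, $\hat s^k$ is within $O(g_k^2)$ of a point of $s^*+T$. These points tend to $s^*$, and $s_N^*>0$, so they eventually lie in the optimal dual face. If that face is a single point, then $s_N^*>0$ forces $T=\{0\}$. In that case (11) and Proposition 3(3) give $\|s^k-s^*\|\le\kappa\|s_B^k\|=O(g_k^2)$. This proves Part 2.

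Since $\mu_k\to0$ and all late iterations are long, $1-\alpha_k=\psi(\mu_k)\le\mu_k$ for large $k$. So (6) holds, and Theorem 6 gives

$$g_{k+\ell}\asymp\psi(\mu_k)\,g_k,\qquad\mu_k\asymp g_{k+\ell-1}. \tag{15}$$

For $\psi(t)=t^p$ this reads $g_{k+\ell}\asymp g_{k+\ell-1}^p\,g_k$. Shifting the index and using $\|x^k-x^*\|\asymp g_k\to0$ proves Part 3.

For Part 4, let $\delta_k$ denote either $g_k$ or $\|x^k-x^*\|$. By (15),

$$\delta_{k+\ell}=O\big(g_k\mu_k\,\omega(\mu_k^2)\big),$$

and $\mu_k^2\le\delta_{k+\ell-1}$ for large $k$. As $g_k\mu_k\to0$ and $\omega$ is nondecreasing, $\delta_{k+\ell}\le\omega(\delta_{k+\ell-1})$ for large $k$. ∎

The choice $p=2$ gives one step quadratic convergence. The choice $\omega(t)=\exp(-1/t)$ gives a single rule that has every finite Q-order.

## 7 Newton's Method and the Dual Center

Theorem 11 gives a rate for the distance from $\hat s^k$ to the optimal dual face, but none for the distance to its center. A superlinear dual rate was obtained in [15]. We can obtain a quadratic one at the cost of a second factorization, by replacing Step 6 with a damped Newton step.

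**Step 6′** Let $W$ be diagonal, with $W_{jj}=\phi_k/\hat s_j^k$ for $j\in N_k$ and $W_{jj}=1$ for $j\in B_k$. Set

$$t=\Pi(W)E_{N_k}\hat s^k,\qquad a=(t_j/\hat s_j^k)_{j\in N_k},\qquad\sigma=\frac1{1+\|a\|^2},\qquad z^{k+1}=\hat s^k+\sigma t .$$

**Theorem 12** *Theorem 11 remains true with Step 6′ in place of Step 6. If moreover $\psi(t)=t^p$ with $p\ge2$, then $(\hat y^k,\hat s^k)$ converges R-quadratically to $(y^*,s^*)$.*

**Proof:** For the first claim it suffices to verify Lemma 7. Let $k$ be a late long iteration, and put $S=\operatorname{diag}(\hat s_N^k)$. The normal equations for $t$ are

$$\phi_k^2\,(e-a)^TS^{-1}t'_N=t_B^Tt'_B\qquad\text{for all }t'\in\mathcal R. \tag{16}$$

Taking $t'=t$ gives

$$\|t_B\|^2=\phi_k^2(e^Ta-\|a\|^2)\le n\phi_k^2/4 .$$

This proves Lemma 7(1). It also shows that $\|a\|^2\le e^Ta$, and hence $\|a\|^2\le n$.

We have $\sigma\|a\|\le\frac12$, so $z_N^{k+1}\ge\frac12\hat s_N^k$. Using $\log(1+u)\ge u-\frac{u^2}{2(1-|u|)}$ for $|u|<1$, we get

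$$\gamma_k\ge\sigma\|a\|^2\Big(1-\frac1{2(1-\|a\|+\|a\|^2)}\Big)\ge\frac{\|a\|^2}{3(n+1)} .$$

This proves Lemma 7(2). If $\gamma_k\to0$, then $a\to0$. For $t'\in T$, (16) gives $e^TS^{-1}t'_N=a^TS^{-1}t'_N$, and Lemma 7(3) follows.

For the rate, let $\delta_k=\|\hat s^k-s^*\|$, which tends to zero, and let $u=S^{-1}(s_N^*-\hat s_N^k)$. Let $P$ be the orthogonal projection onto $\{S^{-1}t'_N:t'\in T\}$. By (11),

$$a=Pa+O(g_k),\qquad u=Pu+O(g_k).$$

By (16), $Pa=Pe$. By (14), $P$ annihilates the vector with components

$$\frac{\hat s_j^k}{s_j^*}=\frac1{1+u_j}=1-u_j+O(\delta_k^2).$$

Thus $Pe=Pu+O(\delta_k^2)$, and so $a=u+O(\delta_k^2+g_k)$. The same estimate holds for $\sigma a=a+O(\|a\|^3)$.

Now $z_N^{k+1}-s_N^*=S(\sigma a-u)$, while $z_B^{k+1}$ and $\hat s^{k+1}-z^{k+1}$ are $O(g_k)$. Therefore

$$\delta_{k+1}=O(\delta_k^2+g_k).$$

For $p\ge2$ we have $\sqrt{g_{k+1}}\le g_k$ for large $k$. Hence $\eta_k=\delta_k+\sqrt{g_k}$ tends to zero and satisfies $\eta_{k+1}=O(\eta_k^2)$. ∎

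## 8 On the Uncorrected Dual Estimates

We now show why Theorem 11 is stated for $\hat y^k$ rather than $y^k$. Consider

$$\begin{aligned}\text{minimize}\quad&x_1+x_2\\ &x_3=2x_1+x_2,\qquad x_4=4x_1+3x_2,\qquad x\ge0 .\end{aligned} \tag{17}$$

This problem satisfies Assumptions 1–4, and its optimal value is $0$. A real number is *constructible* if it is obtained from the rationals by finitely many arithmetic operations and square roots. On (17), from a rational starting point, any rule that uses only rational constants, these operations and comparisons produces constructible step sizes.

**Theorem 13** *Apply (2)–(3) to (17) from $x^1=(1,1,3,7)$, with any constructible step sizes $\alpha_k\in(0,1)$. If $c^Tx^{k+1}/c^Tx^k\to0$, then $y^k$ does not converge.*

**Proof:** The interior points are $x=g\,\xi(v)$, where $g=c^Tx>0$, $0<v<1$, and

$$\xi(v)=(v,\ 1-v,\ 1+v,\ 3+v).$$

Define

$$r=\Big(\frac{\xi_j'}{\xi_j}\Big)_j=\Big(\frac1v,\frac1{v-1},\frac1{v+1},\frac1{v+3}\Big),\qquad S_1=e^Tr,\qquad S_2=\|r\|^2,\qquad\Delta=\frac{S_1}{S_2}.$$

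The vector $d=Xs$ is the orthogonal projection of $Xc$ onto the null space of $AX$, which is spanned by $e$ and $r$. Since $e^TXc=g$ and $r^TXc=0$,

$$d=\frac{g\,(e-\Delta r)}{4-S_1^2/S_2},\qquad s_3=\frac{1-\Delta/(1+v)}{(4-S_1^2/S_2)(1+v)}. \tag{18}$$

The next iterate thus has the form $g\big((1-\lambda)\xi+\lambda\Delta\xi'\big)$, with objective value $(1-\lambda)g$. Write $x^k=g_k\xi(v_k)$. As $\xi$ is affine,

$$v_{k+1}=v_k+\theta_k\Delta(v_k),\qquad\theta_k=\frac{g_k}{g_{k+1}}-1\to\infty. \tag{19}$$

On $(0,1)$ we have $S_1'=-S_2<0$, and $S_1$ decreases from $+\infty$ to $-\infty$. Its only zero $v^*$ there is a root of

$$\frac{d}{dv}\big[v(v-1)(v+1)(v+3)\big]=4v^3+9v^2-2v-3 .$$

This cubic has no root modulo $7$, so it is irreducible over the rationals, and $v^*$ is not constructible. Every $v_k$ is constructible. Hence $v_k\notin\{0,v^*,1\}$ for all $k$.

The function $\Delta$ extends smoothly to $[0,1]$. Its zeros there are $0$, $v^*$ and $1$, with derivatives $1$, $-1$ and $1$. By (18), $s_3$ also extends continuously, and at these three points it takes the values

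$$\frac13,\qquad\frac1{4(1+v^*)},\qquad\frac16 .$$

These are distinct, the middle one being irrational.

Since $|v_{k+1}-v_k|<1$, (19) gives $\Delta(v_k)\to0$. So every cluster point of $v_k$ is one of the three zeros. If $y^k$ converged, then so would $s_3^k$, and $v_k$ would converge to a single zero $\bar v$. But then

$$\Big|\frac{v_{k+1}-\bar v}{v_k-\bar v}\Big|=\big|1+\theta_k\big(\Delta'(\bar v)+o(1)\big)\big|\to\infty ,$$

which contradicts $v_k\to\bar v$. ∎

## 9 Relative Efficiency of the One Step Method

Following [10], we compare methods by Ostrowski's index [9], the logarithm of the order divided by the work needed to attain it. We take one factorization as the unit of work and list the orders of the objective gap.

| Algorithm | Order | Factorizations | Efficiency |
|---|---|---|---|
| Tsuchiya and Monteiro [15] | 1.3 | 2 | 0.131 |
| Saigal [10] | 2 | 3 | 0.231 |
| Two step quadratic benchmark of [10] | 2 | 2 | 0.347 |
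| Power variant [12] (different direction) | below 4 | 3 | below 0.463 |
| Theorem 11, $p=2$ | 2 | 1 | 0.693 |
| Theorem 11, general $p$ | $p$ | 1 | $\log p$ |
| Theorem 12, $p\ge2$ (R-quadratic dual) | $p$ | 2 | $\frac12\log p$ |

The efficiency per factorization attainable along Dikin's direction is therefore unbounded. Like the rates of [10, 15], ours are asymptotic and assume exact arithmetic. We give no bound on the iteration at which they set in, and the precision needed to represent $\alpha_k$ grows rapidly with $p$ and $k$.

## References

[1] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[2] I. I. Dikin, "On the convergence of an iterative process," *Upravlyaemye Sistemi* 12 (1974) 54–60 (in Russian).

[3] L. A. Hall and R. J. Vanderbei, "Two-thirds is sharp for affine scaling," *Operations Research Letters* 13 (1993) 197–201.

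[4] V. V. Kovačević-Vujčić, "Improving the rate of convergence of interior point methods for linear programming," *Mathematical Programming* 52 (1991) 467–479.

[5] W. F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM Journal on Optimization* 7 (1997) 34–46.

[6] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Mathematics of Operations Research* 14 (1989) 97–146.

[7] R. D. C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* 47 (1993) 443–482.

[8] M. S. Morshed and M. Noor-E-Alam, "Generalized affine scaling algorithms for linear programming problems," arXiv:1804.07373 (2018).

[9] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, Academic Press, New York (1960).

[10] R. Saigal, "A three step quadratically convergent implementation of the primal affine scaling method," Technical Report 93-9, Department of Industrial and Operations Engineering, University of Michigan (1993).

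[11] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research* 62 (1996) 303–324.

[12] R. Saigal, "The primal power affine scaling method," *Annals of Operations Research* 62 (1996) 375–417.

[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112 (1989) 189–193.

[14] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[15] T. Tsuchiya and R. D. C. Monteiro, "Superlinear convergence of the affine scaling algorithm," *Mathematical Programming* 75 (1996) 77–110.

[16] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[17] R. J. Vanderbei and J. C. Lagarias, "I. I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

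[18] S. J. Wright and Y. Zhang, "A superquadratic infeasible-interior-point method for linear complementarity problems," *Mathematical Programming* 73 (1996) 269–289.

[19] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," *Mathematical Programming* 57 (1992) 325–335.
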